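# Instance-Optimal Private Query Release up to Subpolynomial Factors, with an Application to Symmetric Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest expected $\ell_\infty$ error with which a given family of $m$ linear queries can be answered under $(\epsilon,\delta)$-differential privacy on databases of at most $n$ records, where $\epsilon\le1$ and $n\ge1/\epsilon$. We define a parameter $\kappa$ that measures how many queries can be shattered using few distinct records. When $\delta\le c\epsilon/m^2$ for a small absolute constant $c$, every mechanism has error $\Omega(\kappa)$. Conversely, some mechanism, not necessarily efficient, has error at most $\kappa\cdot2^{O(\sqrt{\log m})}\log^{O(1)}(n/\delta)$. The gap depends on neither the size of the data universe nor the target accuracy. As an application, we determine within the same gap the optimal violation for equality-constrained symmetric cone programs whose right-hand side is a sum of private records, with no loss in the rank or dimension of the cone.

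## 1 Introduction

Song, Xue and Zhang [SXZ25] developed private solvers for symmetric cone programs (SCPs), extending the linear programming results of [HRRU14]. In their scalar-private setting, the constraints $a_1,\dots,a_m$ are public elements of a Euclidean Jordan algebra, and the right-hand side is private. Their guarantee holds for the worst constraints of a given norm. We ask what error a *given* set of constraints forces when the right-hand side is generated by records, $b_i=\sum_t\langle a_i,u_t\rangle$.

This is the problem of instance-optimal linear query release. For $\ell_\infty$ error it is understood up to logarithmic factors when $n$ is large. Nikolov, Talwar and Zhang [NTZ13] left the case of bounded $n$ open. Symmetric cones add a second difficulty. Their natural universe, the set of primitive idempotents, is infinite, and for $r\times r$ matrices its nets have size $e^{\Omega(r)}$. A loss of $\mathrm{poly}\log|\mathcal X|$ in the universe size, usually considered harmless, is then polynomial in $r$.

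We give a characterization that loses nothing in the universe size. Suppose that signed mixtures of the records in a set $U$ can produce every answer vector in $[-c,c]^S$ on a set $S$ of queries. Let $\kappa$ be the supremum, over all such $S$, $U$ and $c$, of

$$c\cdot\min\Big\{n,\ \frac{|S|}{\epsilon\sqrt{\log(2|U|)}}\Big\}.$$

For $\epsilon\le1$ and $n\ge1/\epsilon$, we prove two results.

1. Every mechanism has error $\Omega(\kappa)$, provided $\delta$ is at most a small constant times $\epsilon/m^2$. Thus every shattered set gives a fingerprinting lower bound, without any product structure or randomness in the queries.
2. Error $\kappa\cdot2^{O(\sqrt{\log m})}\log^{O(1)}(n/\delta)$ is achievable by a possibly inefficient mechanism.

When $m$ and $1/\delta$ are polynomial in $n$ and $\delta$ is in the stated range, this determines the optimal error of every workload up to a factor $n^{o(1)}$.

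**Roadmap.** Section 2 discusses earlier work and Section 3 gives definitions. Section 4 states the main theorem and proves the lower bound. Section 5 treats symmetric cone programs, and Section 6 lists limitations. The appendices prove the upper bound.

## 2 Related Work

**Instance-optimal query release.** Hardt and Talwar [HT10] began the geometric study of private linear queries. For large $n$, factorization mechanisms are nearly optimal under approximate privacy [NTZ13, ENU20], and Gaussian noise is nearly optimal among unbiased mechanisms in $\ell_p$, $p\ge2$ [NT23]. For bounded $n$, [NTZ13] handle $\ell_2$ error with a loss polylogarithmic in $|\mathcal X|$. Roth [Rot10] relates the error to the fat-shattering dimension, with losses in both $\log|\mathcal X|$ and the accuracy. Błasiok, Bun, Nikolov and Steinke [BBNS19] give bounds under concentrated privacy whose gap grows polynomially with the inverse relative error. Each of these losses for bounded $n$ can be a power of $m$.

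**Fingerprinting.** Our lower bound belongs to the line begun by [BUV14] and uses the score attack of [CWZ23]. The closest work is that of Lyu and Talwar [LT25], who use exponential tilts to attack structured and random workloads. We add a quadratic penalty to the tilt, which bounds the Fisher information in operator norm for every workload.

**Ideas used in the mechanism.** We handle a new query by inserting it into a random sample and solving an offline problem. This idea comes from [HLW94, KRTV14]. Learning linear structure from growing uniform samples follows [CLM+15]. Charging privacy only for selected queries is in the spirit of the sparse vector technique and its refinement in [KMS21].

**Private cone programming.** Chu and Zhang [CZ26] improve on [SXZ25] when each record is a constraint. d'Orsi, McKelvie and Novikov [dMN26] settle purely private covariance release in Schatten norms. Those models differ from ours.

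## 3 Preliminaries

### 3.1 Notations

Logarithms are natural unless a base is shown, and $|\cdot|$ denotes cardinality or Euclidean norm. The symbol $\lesssim$ hides absolute constants. We call the elements of $[m]$ *rows*. For a list $W$ of rows, possibly with repetitions, $u_W$ lists the corresponding entries of $u$. The letter $g$ denotes a standard Gaussian vector, $\chi$ a uniform sign vector, and $w(Y)=\mathbb E\sup_{y\in Y}|\langle g,y\rangle|$.

### 3.2 Linear Queries and Differential Privacy

We identify a record with its vector of answers, so the universe is a bounded set $\mathcal X\subset\mathbb R^m$. Put $\Delta=\sup_{u\in\mathcal X}\|u\|_\infty$ and assume $\Delta>0$. A database $X$ is a multiset of at most $n$ records, and $x(X)=\sum_{u\in X}u$. Neighboring databases differ by adding or removing one record.

A mechanism $\mathcal M$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal M(X)\in O]\le e^\epsilon\Pr[\mathcal M(X')\in O]+\delta$ for all neighbors $X,X'$ and events $O$. Taking the infimum over such mechanisms, define

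$$\mathrm{err}(\mathcal X)=\inf_{\mathcal M}\sup_X\mathbb E\|\mathcal M(X)-x(X)\|_\infty .$$

**Definition 3.1 (Shattering parameter).** For nonempty $S\subseteq[m]$ and finite nonempty $U\subseteq\mathcal X$, let $\mathrm{sh}(S,U)$ be the largest $c$ with $[-c,c]^S\subseteq\mathrm{conv}\{\pm u_S:u\in U\}$. Define

$$\kappa=\kappa(\mathcal X)=\sup_{S,U}\ \mathrm{sh}(S,U)\cdot\min\Big\{n,\frac{|S|}{\epsilon\sqrt{\log(2|U|)}}\Big\}.$$

When $n\ge1/\epsilon$, taking one row and one record gives

$$\kappa\ge\Delta/\epsilon.\tag{1}$$

## 4 The Optimal Error of Linear Queries

**Theorem 4.1 (Main result).** There are absolute constants $c_0,C>0$ such that the following holds. Let $m\ge2$, $\epsilon\in(0,1]$, $\delta\in(0,1/2]$ and $n\ge1/\epsilon$, and let $\mathcal X\subset\mathbb R^m$ be bounded.

1. If $\delta\le c_0\epsilon/m^2$, then $\mathrm{err}(\mathcal X)\ge c_0\kappa$.
2. $\mathrm{err}(\mathcal X)\le2^{C\sqrt{\log m}}\log^C(2n/\delta)\cdot\kappa$.

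The formula is consistent with the familiar worst-case rates. Testing against random signs gives $\mathrm{sh}(S,U)\le\Delta\sqrt{2\log(2|U|)/|S|}$. Hence $\kappa\lesssim\Delta\sqrt m/\epsilon$ and $\kappa\lesssim\Delta\sqrt{n/\epsilon}\,\log^{1/4}(2|\mathcal X|)$. Up to logarithms in $m$ and $1/\delta$, these are the rates of the Gaussian mechanism and of private multiplicative weights.

### 4.1 The Lower Bound

*Proof of Theorem 4.1(1).* Since $\kappa$ is a supremum over finite sub-universes, we may assume $\mathcal X$ is finite. Let $S,U$ attain $\kappa$. Put $s=|S|$, $D=\log(2|U|)$ and $c=\mathrm{sh}(S,U)$. By (1) and $c\le\Delta$, we have $\kappa/c\ge1$. Thus $n'=\lfloor\kappa/c\rfloor$ satisfies

$$1\le n'\le n,\qquad n'c\ge\kappa/2,\qquad\epsilon n'\sqrt D\le s,\qquad\Delta\le2\epsilon n'c.\tag{2}$$

Let $\mathcal M$ be private with error $\alpha$. Consider databases of at most $n'$ *signed* records from $\{\pm\}\times U$. Run $\mathcal M$ separately on the positive and negative records, subtract, restrict to $S$, and clip to $[-n'\Delta,n'\Delta]^S$. The resulting mechanism $\mathcal M'$ is $(\epsilon,\delta)$-private and estimates the signed sum with error at most $2\alpha$.

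*The hard distributions.* Write $z=\pm u_S/c$ for a signed record, and let $\mu_{\rm unif}$ be uniform on the $2|U|$ signed records. Put $\lambda=4\pi^2D/s$. For $y\in[-1,1]^S$, let $\mu_y$ minimize

$$\mathrm{KL}(\mu\|\mu_{\rm unif})+\lambda\,|\mathbb E_\mu z-y|^2 .$$

Let $\bar z_y$ and $\Sigma_y$ be the mean and covariance of $z$ under $\mu_y$. By shattering, some $\mu$ has mean $y$, and every $\mu$ has divergence at most $D$. Hence

$$|\bar z_y-y|\le\sqrt{D/\lambda}=\sqrt s/(2\pi).\tag{3}$$

The optimality condition is $\mu_y(z)\propto e^{\langle\theta,z\rangle}$ with $\theta=2\lambda(y-\bar z_y)$. By the implicit function theorem, $\theta$ is smooth in $y$, with Jacobian $2\lambda(I+2\lambda\Sigma_y)^{-1}$. The score is therefore

$$\mathrm{sc}(z):=\nabla_y\log\mu_y(z)=2\lambda(I+2\lambda\Sigma_y)^{-1}(z-\bar z_y).$$

It has mean zero, and

$$\mathrm{Cov}(\mathrm{sc})=4\lambda^2\Sigma_y(I+2\lambda\Sigma_y)^{-2}\preceq\tfrac\lambda2I,\qquad|\mathrm{sc}|\le4\lambda\sqrt s\,\Delta/c.\tag{4}$$

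Let $F(y)=\mathbb E\,\mathcal M'(X)$ for $X\sim\mu_y^{n'}$.

*Accuracy makes $\operatorname{div}F$ large.* Draw $y$ with density $\prod_i\cos^2(\pi y_i/2)$, and let $\varphi_i(y)=\pi\tan(\pi y_i/2)$. Integration by parts gives $\mathbb E\operatorname{div}F=\mathbb E\langle F,\varphi\rangle$ and $\mathbb E\langle y,\varphi\rangle=s$. Also $\mathbb E|\varphi|^2=\pi^2s$. By (3),

$$|F(y)-n'cy|\le\sqrt s\,\big(n'c/(2\pi)+2\alpha\big).$$

Cauchy–Schwarz now gives

$$\mathbb E\operatorname{div}F\ge n'cs/2-2\pi\alpha s.\tag{5}$$

*Privacy makes it small.* Fix $y$. Let $X^-$ be $X$ without its first record $z_1$, and let $x^-$ be its signed sum on $S$. Put

$$T_1=\langle\mathcal M'(X)-x^-,\mathrm{sc}(z_1)\rangle,\qquad T_0=\langle\mathcal M'(X^-)-x^-,\mathrm{sc}(z_1)\rangle .$$

Since $X^-$ is independent of $z_1$, we have $\operatorname{div}F(y)=n'\,\mathbb ET_1$ and $\mathbb ET_0=0$. By (4), $\mathbb E|T_0|\lesssim\alpha\sqrt D$, and both variables are bounded by $O(n'D\Delta^2/c)$. Applying privacy to positive and negative parts, conditionally on $X$, gives

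$$\operatorname{div}F(y)\lesssim n'\epsilon\alpha\sqrt D+\delta n'^2D\Delta^2/c\lesssim\alpha s+(\delta n's)\,n'cs,$$

where the last step uses (2). Moreover $\delta n's\lesssim\delta m^2/\epsilon\le c_0$. For small $c_0$, comparison with (5) yields $\alpha\gtrsim n'c\ge\kappa/2$. ∎

### 4.2 Overview of the Upper Bound

On any list of rows, a bound on $\kappa$ splits each record into three parts: one from a set of small Gaussian width, one from a low-dimensional subspace, and one of small Euclidean norm (Appendix B). The first two parts of a database can be predicted from fewer rows. The third can be measured with Gaussian noise. This answers most queries.

The remaining queries form a secret set, which may need a different splitting. Appendix C learns a splitting from random samples of such a set. Appendix D combines the resulting estimates in a binary recursion of depth $O(\sqrt{\log m})$, in which the output depends on few coordinates of each noisy vector.

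## 5 Private Symmetric Cone Programming

Let $\mathcal J$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$, and let $a_1,\dots,a_m\in\mathcal J$ be public. A database consists of at most $n$ elements $u_t\in\mathcal K$ of trace at most one. It defines the feasible program

$$\text{find }x\in\mathcal K\quad\text{s.t.}\quad\mathrm{Tr}(x)\le n,\qquad\langle a_i,x\rangle=b_i:=\sum_t\langle a_i,u_t\rangle\quad\forall i\in[m].$$

A solver must satisfy the cone and trace constraints. Its violation is $\max_i|\langle a_i,x\rangle-b_i|$. Let $\mathcal X_0$ consist of the vectors $(\langle a_i,q\rangle)_{i\le m}$ for primitive idempotents $q$.

**Corollary 5.1.** Let $m\ge2$, $\epsilon\in(0,1]$, $n\ge1/\epsilon$ and $0<\delta\le c_0\epsilon/m^2$. The optimal worst-case expected violation of an $(\epsilon,\delta)$-private solver lies between $c_0\kappa(\mathcal X_0)$ and $2^{O(\sqrt{\log m})}\log^{O(1)}(2n/\delta)\,\kappa(\mathcal X_0)$. The constants do not depend on $\mathcal J$.

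*Proof.* By the spectral theorem, the universe is $\mathcal X=\mathrm{conv}(\mathcal X_0\cup\{0\})$. Carathéodory's theorem lets us replace each element of $U\subset\mathcal X$ by at most $m+1$ elements of $\mathcal X_0$. Hence $\kappa(\mathcal X_0)\le\kappa(\mathcal X)\lesssim\sqrt{\log(2m)}\,\kappa(\mathcal X_0)$.

A solver releases $b$ with error equal to its violation. Conversely, given a release $\hat b$, minimizing $\max_i|\langle a_i,x\rangle-\hat b_i|$ over admissible $x$ at most doubles the error. Now apply Theorem 4.1. ∎

## 6 Conclusion

Up to the gap in Theorem 4.1, shattering by a small sub-universe is the only obstruction to approximately private query release.

There are three limitations. First, the factor $2^{O(\sqrt{\log m})}$ is weak when $m$ is exponential in $n$, and we do not know whether it can be made polylogarithmic. Second, we do not claim that the mechanism is efficient or that $\kappa$ is easy to compute. Third, Corollary 5.1 concerns equality constraints with record-generated right-hand sides, and one-sided constraints may be easier.

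# Appendix

## A More Preliminaries

Rounding records to a finite $(\kappa/n)$-net of $\mathcal X$ in $\ell_\infty$ adds error at most $\kappa$. Adding $0$ to $\mathcal X$ does not change $\kappa$. We therefore assume that $\mathcal X$ is finite, contains $0$, and has parameter at most $\kappa$. Set

$$a=\kappa/n,\quad G=\epsilon\kappa\ge\Delta,\quad\Lambda=\log(mn/\delta),\quad P=2^{\lceil\sqrt{\log_2m}\rceil},\quad H=\lceil C_0P^2\Lambda^3\rceil,$$

where $C_0$ is a large constant. We write $A\lessapprox B$ for $A\le H^{O(1)}B$. Our goal is $\mathrm{err}\lessapprox\kappa$.

We use three standard facts.

- **Linear images.** $w(VY)\le\|V\|\,w(Y)$ for linear $V$, and $\sup_{y\in Y}|y|\lesssim w(Y)$.
- **Sudakov.** If $Y$ contains $N$ points at mutual distance at least $r$, then $r\sqrt{\log N}\lesssim\mathbb E\sup_Y\langle g,y\rangle$.
- **Contraction.** For 1-Lipschitz $\phi$, $\mathbb E\sup_Y\sum_j\chi_j\phi(y_j)\le\mathbb E\sup_Y\langle\chi,y\rangle\lesssim w(Y)$. If $\xi$ has independent symmetric entries, then $\mathbb E\sup_Y\langle\xi,y\rangle\le\mathbb E\|\xi\|_\infty\cdot\mathbb E\sup_Y\langle\chi,y\rangle$.

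**Lemma A.1 (K-convexity, [Pis89]).** Let $K\subset\mathbb R^T$ be compact, convex and symmetric, with gauge $\|\cdot\|_K$. If $\phi:\mathbb R^T\to K$ is measurable and $M=\mathbb E[\phi(g)g^\top]$, then $\mathbb E\|Mg\|_K\lesssim\log(2T)$.

**Lemma A.2 (Elton's theorem, in the form of [MV03]).** Let $K\subseteq[-1,1]^T$ be closed, convex and symmetric, with $w(K)\ge\eta T$. Then some $S$ with $|S|\ge c\eta^2T$ has $K_S\supseteq[-c\eta,c\eta]^S$, where $c>0$ is absolute.

**Lemma A.3 (Reweighting, [CLM+15]).** Let $L\subseteq\mathbb R^T$ have dimension $d$, and let $\eta>0$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $d/\eta$ of them different from $1$, such that the orthogonal projection onto $DL$ has diagonal entries at most $\eta$.

**Lemma A.4 (Adaptive Gaussian composition, see [FZ21]).** Suppose an algorithm makes adaptive queries, each answered with fresh $N(0,\sigma^2)$ noise. Suppose the true answers on two inputs differ by $d_1,d_2,\dots$, and $\sum_td_t^2\le\Gamma^2$ always. For $\epsilon\le1$ and $\sigma\ge C\Gamma\sqrt{\log(2/\delta)}/\epsilon$, the two transcripts are $(\epsilon,\delta)$-indistinguishable.

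**Samples.** A *rate-$q$ sample* of $B\subseteq[m]$ contains an independent $\mathrm{Poisson}(q)$ number of copies of each row of $B$. Copies carry independent uniform labels, so they are distinct points. Let $F+i$ denote $F$ with a fresh copy of $i$ added. Mecke's formula states that

$$q\sum_{i\in B}\mathbb E\,\phi(i,F+i)=\mathbb E\sum_{j\in F}\phi(j,F).\tag{6}$$

**A loss function.** Let $\ell(t)=\log\cosh t$. It is even, convex and 1-Lipschitz, and

$$0.4\min(t^2,|t|)\le\ell(t)\le t^2/2,\qquad\ell(bt)\le b^2\ell(t)\ \ (b\ge1),\qquad\ell(t+t')\le2\ell(t)+2\ell(t').$$

From now on, $\xi$ has independent entries with density $1/(\pi\cosh t)$. For a single entry, Jensen's inequality gives

$$\mathrm{KL}(\xi+t\,\|\,\xi)=\mathbb E\log(\cosh t+\sinh t\tanh\xi)\le\ell(t).\tag{7}$$

## B From Shattering to Decompositions

**Lemma B.1.** Let $W$ be a list of at most $T$ rows, where $H\le T\le20m$. There are a subspace $L\subseteq\mathbb R^W$ of dimension at most $4T/H$ and a finite set $Z$ with $w(Z)\lessapprox aT$, such that every $u_W$ with $u\in\mathcal X$ is within Euclidean distance $r\lessapprox G$ of $Z+L$.

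*Proof.* Pad with zero coordinates and regard records as vectors in $\mathbb R^T$. Put $k=\lceil T/H\rceil$, $N=\lceil\exp((T/\epsilon n)^2)\rceil$, and

$$\mathcal Q=\{Q:0\preceq Q\preceq I,\ \mathrm{tr}(I-Q)\le k\},\qquad\omega=\min_{Q\in\mathcal Q}\ \max_{U\subseteq\mathcal X,\,|U|\le N}w(QU).$$

We first show that $\omega\lessapprox aT+G$. Assume $\omega>0$.

The convex sets $\{Q\in\mathcal Q:w(QU)\le\omega/2\}$, for $|U|\le N$, have empty intersection. By Helly's theorem, so do some $T^2+1$ or fewer of them. Their records together form a set $U$ with $|U|\le(T^2+1)N$ and $w(QU)\ge\omega/2$ for all $Q\in\mathcal Q$.

Let $K=\mathrm{conv}(\pm U)$. Then $w(QU)$ is the maximum of $\mathrm{tr}(QM)$ over the compact convex set of matrices $M$ in Lemma A.1. By the minimax theorem, one such $M$ has $\mathrm{tr}(QM)\ge\omega/2$ for all $Q\in\mathcal Q$.

Let $\Pi$ project onto the top $k$ left singular vectors of $M$. Taking $Q=I-\Pi$ shows that the $k$th singular value is at least $\nu=\omega/(2T)$. So $\nu\Pi=MV$ for a contraction $V$, and

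$$\mathbb E\|\nu\Pi g\|_K\le\mathbb E\|Mg\|_K\lesssim\log(2T).$$

With probability at least $1/2$ we thus have, simultaneously,

$$\|\nu\Pi g\|_K\lesssim\log(2T),\qquad\|\Pi g\|_\infty\lesssim\log(2T),\qquad\langle g,\Pi g\rangle\gtrsim k.$$

Hence $w(K\cap[-\nu,\nu]^T)\ge\eta\nu T$ for some $\eta\gtrsim1/(H\log(2T))$. Lemma A.2 gives a set $S$ with $|S|\gtrsim\eta^2T$ and $\mathrm{sh}(S,U)\gtrsim\eta\nu$. Such a set contains no repeated or padded coordinate. Since $\log(2|U|)\lesssim(T/\epsilon n)^2+\log(2T)$, Definition 3.1 yields $\nu\lessapprox\kappa(1/n+\epsilon/T)$. This is the claimed bound on $\omega$.

Now take an optimal $Q$, and let $L$ be spanned by its eigenvectors with eigenvalue below $1/2$. Then $\dim L\le2k\le4T/H$. Let $Y$ be the projection of $\mathcal X$ onto $L^\perp$. Every $N$ points of $Y$ have width at most $2\omega$.

Starting from $Z=\{0\}$, add a farthest point of $Y$ to $Z$, and do this $N$ times. Then $w(Z)\le2\omega$. The chosen points are separated by the final covering radius $r$, so Sudakov's inequality gives

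$$r\lesssim\omega/\sqrt{\log(N+1)}\lessapprox G.$$

If $T\ge\epsilon n$, then $G\le aT$ and we are done. Otherwise all points of $Z$ have norm $\lessapprox G$, and we replace $Z$ by $\{0\}$. ∎

## C Learning a Decomposition from Sampled Rows

### C.1 One Prediction Step

**Lemma C.1.** Let $W$ be a list of at most $20m$ rows, $Z\subset\mathbb R^W$ a finite set, and $L$ a subspace of dimension $d$. Assign each point of $W$ independently and uniformly to $F_1$, $F_2$ or $F_3$. From these data one can construct a retained set $W^\circ\subseteq W$, a linear map $\Phi$, and a finitely-valued map $\gamma$ with the following properties.

First, $\mathbb E|W\setminus W^\circ|\lesssim\Lambda d+1$. Second, fix $\tau>0$ and any $y$ within distance $r$ of $Z+L$. On $F_3\cap W^\circ$, the residual

$$e=y-\Phi y_{F_1}-\gamma(y_{F_1\cup F_2}+\tau\xi)$$

always satisfies $|e|\lesssim w(Z)+r$, and

$$\mathbb E\sum_j\ell(e_j/\tau)\lesssim\Lambda w(Z)/\tau+r^2/\tau^2 .$$

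*Proof.* Apply Lemma A.3 with $\eta=1/(C\Lambda)$, and retain the points of weight $1$. By the matrix Chernoff bound, with probability at least $1-1/(20m)$, every $l\in L$ satisfies

$$|l_{W^\circ}|\le|Dl|\le\sqrt6\,|(Dl)_{F_1}|\le\sqrt6\,|l_{F_1}|.$$

If this fails, retain nothing. Otherwise $l_{F_1}\mapsto l_{W^\circ}$ extends to a linear map $\Phi$ of norm at most $\sqrt6$.

Write $F_j^\circ=F_j\cap W^\circ$, and define $\Psi y=y-\Phi y_{F_1}$ on $F_2^\circ\cup F_3^\circ$. This map annihilates $L$ and has norm at most $4$. Thus $\Psi y=z+e'$ with $z\in\Psi Z$ and $|e'|\le4r$.

The input of $\gamma$ determines $\Psi(y+\tau\xi)$ on $F_2^\circ$. Let $\gamma$ return a point $\hat z\in\Psi Z$ nearest to this vector on $F_2^\circ$, and put $v=\hat z-z$. Optimality of $\hat z$ gives

$$|v_{F_2^\circ}|^2\le4|e'|^2+4\tau\langle v_{F_2^\circ},(\Psi\xi)_{F_2^\circ}\rangle .$$

The last inner product pairs $\xi$ with a point in the image of $Z-Z$ under a linear map of norm at most $16$. Since $\mathbb E\|\xi\|_\infty\lesssim\Lambda$, contraction gives $\mathbb E|v_{F_2^\circ}|^2\lesssim r^2+\tau\Lambda w(Z)$.

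Given $F_1$, the map $\Psi$ is fixed and the other points are split by fair coins. Contraction over $\Psi Z-\Psi Z$ therefore gives

$$\mathbb E\Big[\sum_{F_3^\circ}\ell(v_j/\tau)-\sum_{F_2^\circ}\ell(v_j/\tau)\Big]\lesssim w(Z)/\tau .$$

Both bounds now follow from $e=e'-v$ and the properties of $\ell$. ∎

### C.2 Iterating over Sampling Rates

For the rest of Appendix C, fix $q\le1$ and $N\le m$ with $s:=qN\ge H^2$. The procedures know $q$ and $N$, and see a set $B\subseteq[m]$ only through samples.

**Lemma C.2.** Using $O(\Lambda)$ samples of $B$ of rate at most $q$, one can construct a set $\Omega\subseteq[m]$, a subspace $L\subseteq\mathbb R^m$ of dimension $O(s/H)$, and a map $f:\mathcal X\to\mathbb R^m$ with $\|f(u)\|_\infty\lessapprox G$.

For every list $W$ of rows of $\Omega$, the construction also determines functions $h$, $\mathrm{cost}\ge0$ and $\beta$, with $\mathbb E_\chi\beta(\chi)\le0$, such that for all $u$ and $\chi$,

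$$(u-f(u))_W\in h(u)+L_W,\qquad\langle\chi,h(u)\rangle\le\mathrm{cost}(u)+\beta(\chi).\tag{8}$$

If $|B|\le N$ and $W$ is a fresh rate-$2q$ sample of $B\cap\Omega$, then for every fixed $u$,

$$\mathbb E|B\setminus\Omega|\lesssim\Lambda^2N/H,\qquad\mathbb E\,q\sum_{i\in B}f_i(u)^2\lessapprox G^2,\qquad\mathbb E\,\mathrm{cost}(u)\lessapprox as.\tag{9}$$

*Proof.* Let $K\ge1$ be the largest integer with $H^{K+1}\le s$, so $K\lesssim\Lambda$. For $0\le k\le K$, put

$$q_k=H^k/N,\qquad\tau_k=G^2/(aH^k),\qquad\psi_k(t)=\tau_k\ell(t/\tau_k).$$

Note that $\psi_k\le H\psi_{k-1}$.

*Construction.* Start with $\Omega_0=[m]$, $A_0=I$, $L_0=\{0\}$ and $\gamma_0=0$. At step $k$, draw rate-$q_k$ samples $F_1^k,F_2^k,F_3^k$ of $B\cap\Omega_{k-1}$.

For each $i\in\Omega_{k-1}$, apply Lemma C.1 to the split $(F_1^k,F_2^k,F_3^k+i)$. Use the set and subspace that Lemma B.1 assigns to the union with $T=20H^k$, and enlarge the subspace by the restriction of $L_{k-1}$. If the union has more than $20H^k$ points, retain nothing.

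Put $i$ in $\Omega_k$ if its new copy is retained. Take row $i$ of $\Phi_k$ and coordinate $i$ of $\gamma_k$ from that copy. Set both to zero outside $\Omega_k$. Define

$$A_ku=A_{k-1}u-\Phi_k(A_{k-1}u)_{F_1^k},\qquad L_k=L_{k-1}+\mathrm{range}(\Phi_k).$$

By induction, $u-A_ku\in L_k$ and $\dim L_k\lesssim H^k$. So Lemma C.1 applies at step $k$ to the restriction of $A_{k-1}u$, with $d\lesssim H^{k-1}$.

For a record $u$, define independent auxiliary messages and their residuals by

$$\theta_k=(A_{k-1}u)_{F_1^k\cup F_2^k}+\tau_k\xi_k,\qquad e_k=A_ku-\gamma_k(\theta_k),\qquad e_0=u.$$

Let $\rho(u)=\mathbb E_\theta e_K$, $\Omega=\Omega_K$ and $L=L_K$. On $\Omega$, let $f(u)$ be $\rho(u)$ clipped to $[-\tau_K,\tau_K]$. Set $f(u)$ to zero elsewhere. The deterministic bound in Lemma C.1 gives

$$\|f(u)\|_\infty\lessapprox\min(\tau_K,\ aH^K+G)\lesssim G.$$

*Residuals.* All expectation bounds over samples below assume $|B|\le N$. Given their union, the three samples form a uniform split. Oversized unions contribute $O(1)$ discarded points in expectation. By (6) and Lemma C.1, step $k$ discards $O(\Lambda H^{k-1}/q_k)=O(\Lambda N/H)$ rows of $B$ in expectation. This proves the first bound in (9).

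In the same way,

$$\mathbb E\sum_{i\in B\cap\Omega_k}\psi_k(e_{k,i})\lessapprox\frac{aH^k+G^2/\tau_k}{q_k}=2aN.\tag{10}$$

This also holds for $k=0$, since $\psi_0(\Delta)\le a$. On $\Omega$ we have $f_i^2/\tau_K+|\rho_i-f_i|\lesssim\psi_K(\rho_i)$. Jensen's inequality and (10) therefore give

$$\mathbb E\sum_Bf_i^2\lessapprox G^2/q_K,\qquad\mathbb E\sum_{B\cap\Omega}|\rho_i-f_i|\lessapprox aN.\tag{11}$$

As $q\le H^2q_K$, the second bound in (9) follows.

*Information in the messages.* Let $\mathbb Q$ be the law under which $\theta_k$ equals $\gamma_{k-1}(\theta_{k-1})$, restricted to $F_1^k\cup F_2^k$, plus $\tau_k\xi_k$. This law does not depend on $u$. Let $I_k(u)$ be the divergence of the actual law of $\theta_1,\dots,\theta_k$ from $\mathbb Q$. The chain rule and (7) give

$$\tau_kI_k(u)\le\sum_{l\le k}\mathbb E_\theta\sum_{j\in F_1^l\cup F_2^l}\psi_l(e_{l-1,j}).$$

The samples of step $l$ are drawn after $A_{l-1}$ and $\gamma_{l-1}$ are fixed. So (10) yields

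$$\mathbb E\,\tau_kI_k(u)\lessapprox as.\tag{12}$$

*Proof of (8).* Let $h_k(\theta)$ minimize $\sum_{j\in W}\psi_k(\cdot)$ over the coset

$$\big(\gamma_k(\theta_k)-\gamma_{k-1}(\theta_{k-1})\big)_W+L_W .$$

This function depends on the messages but not otherwise on $u$. The coset contains $(e_{k-1}-e_k)_W$. Define

$$h(u)=\sum_k\mathbb E_\theta h_k+(\rho-f)_W,$$

$$\mathrm{cost}(u)=\sum_k\Big(\mathbb E_\theta\sum_{j\in W}\psi_k(h_{k,j})+\tau_kI_k(u)\Big)+\|(\rho-f)_W\|_1.$$

Since $u-\rho=\sum_k\mathbb E_\theta(e_{k-1}-e_k)$, the first part of (8) holds. The Donsker–Varadhan inequality gives the second part, with

$$\beta(\chi)=\sum_k\tau_k\log\mathbb E_{\mathbb Q}\prod_{j\in W}\frac{\exp(\chi_jh_{k,j}/\tau_k)}{\cosh(h_{k,j}/\tau_k)} .$$

Each product has mean one over $\chi$, so $\mathbb E_\chi\beta\le0$ by Jensen's inequality.

Finally, minimality gives $\sum_W\psi_k(h_{k,j})\le\sum_W\big(2H\psi_{k-1}(e_{k-1,j})+2\psi_k(e_{k,j})\big)$. Together with (10)–(12), this proves the last bound in (9). ∎

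### C.3 Predicting the Unmeasured Part

Write $f(X)=\sum_{u\in X}f(u)$. We call a probability *negligible* if it is at most $e^{-C\Lambda}$, where $C$ can be made as large as needed by adjusting the constants in $\lessapprox$.

**Lemma C.3.** There is a two-phase procedure using $O(\Lambda^2)$ samples of $B$ of rate at most $q$. Phase one outputs $f:\mathcal X\to\mathbb R^m$ with $\|f(u)\|_\infty\lessapprox G$. Phase two receives a number $E$, reads a previously fixed vector $\tilde z$ only on one fresh sample, and outputs $t\in\mathbb R^m$. There is a number $E_*\lessapprox\kappa$ such that the following hold.

(a) For every $B$ and every fixed $u$, we have $q\sum_{i\in B}f_i(u)^2\lessapprox G^2$ except with negligible probability.

(b) Suppose $|B|\le N$. Fix $X$ and put $z=x(X)-f(X)$. If $E\ge E_*$ and $\|\tilde z-z\|_\infty\le E$ always, then

$$\mathbb E\,\big|\{i\in B:|t_i-z_i|>4E\}\big|\lesssim\Lambda^3N/H.$$

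*Proof. Phase one.* Run Lemma C.2 independently $R=\lceil\log_2(nH)\rceil\lesssim\Lambda$ times, and index its outputs by $l\le R$. For each run, draw one more rate-$q$ sample $F_0^l$ of $B$.

Choose $b\lessapprox G$ so that $b$ bounds all entries of every $f^l$, and $b^2$ is at least twice the middle bound in (9). Assign a record $u$ to the first $l$ with

$$\sum_{j\in F_0^l}f_j^l(u)^2\le b^2,$$

and set $f(u)=f^l(u)$. If there is no such $l$, set $f(u)=0$.

By the Poisson Laplace transform, given $f^l$, this test passes with probability at most $\exp\big(1-q\sum_Bf_i^l(u)^2/(2b^2)\big)$. This proves (a). If $|B|\le N$, each test passes independently with probability at least $1/2$. Then all records of $X$ are assigned, except with probability $1/H$.

*Phase two.* Let $\Omega=\bigcap_l\Omega^l$. For a list $W$ of rows of $\Omega$, define

$$\mathcal C_l=\Big\{\sum_{j=1}^nh^l(u_j):u_j\in\mathcal X,\ \sum_{j=1}^n\mathrm{cost}^l(u_j)\le\Gamma\Big\},\qquad\mathcal C=\sum_l\mathcal C_l,$$

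$$L^*=\sum_l\big(L^l_W+\mathbb R\,h^l(0)\big).$$

Here $\Gamma\lessapprox\kappa s$ is $2nH$ times the last bound in (9).

Draw rate-$q$ samples $F_4,F_5$ of $B\cap\Omega$, and read $\tilde z$ on $F_4$. For $i\in\Omega$, take $W=F_4\cup(F_5+i)$. By a fixed rule, choose $\hat z\in\mathcal C+L^*$ that is within $E$ of $\tilde z$ at every point of $F_4$. Let $t_i$ be its entry at the new copy of $i$. If no such $\hat z$ exists, or if $i\notin\Omega$, set $t_i=0$.

Rows outside $\Omega$ contribute $O(\Lambda^3N/H)$ to (b). By (6), it remains to take $W=F_4\cup F_5$ and show that the chosen $\hat z$ errs by more than $4E$ on $O(\Lambda^2s/H)$ points in expectation. The case $|W|>20s$ contributes $O(1)$, so assume $|W|\le20s$.

Group the records of $X$ by their assigned run, and pad each group with zeros to size $n$. The cost of group $l$ is at most $\sum_{u\in X}\mathrm{cost}^l(u)+n\,\mathrm{cost}^l(0)$. By (8), (9) and Markov's inequality, $z_W\in\mathcal C+L^*$ except with probability $(R+1)/H$. When this holds, $\hat z$ exists.

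By (8), $\mathbb E_\chi\sup_{c\in\mathcal C_l}\langle\chi,c\rangle\le\Gamma$. Contraction and Sudakov's inequality give a net for $\mathcal C$ of size at most $e^{s/H}$ and radius $\varrho\lessapprox\kappa\sqrt s$. Choose $E_*\lessapprox\kappa$ so that $\varrho^2/E_*^2\le s/H$.

Consider all sets

$$O=\{j\in W:|c_j+v_j-z_j|>3E\},$$

with $c$ in the net and $v\in L^*$. For each $c$, they are determined by $2|W|$ hyperplanes in a space of dimension $O(\Lambda s/H)$. So there are at most $\exp(O(\Lambda^2s/H))$ such sets. This family does not depend on how $W$ is split. By a Chernoff bound and a union bound, with probability at least $1-1/H$, every such set with $|O|\ge C\Lambda^2s/H$ has more than $s/H$ points in $F_4$.

Write $\hat z=c'+v$ with $c'\in\mathcal C$ and $v\in L^*$, and let $c$ be the net point nearest to $c'$. These two points differ by more than $E$ on at most $s/H$ coordinates. Since $|\hat z_j-z_j|\le2E$ on $F_4$, the corresponding set $O$ has at most $s/H$ points in $F_4$. Hence $|O|\lesssim\Lambda^2s/H$. At most $s/H$ points outside $O$ have error above $4E$. ∎

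## D The Mechanism

Each node of a binary recursion has a secret set $B$ of rows, a public size estimate $N$, and a public rate $p$. It returns a vector in $\mathbb R^m$. Only the vector of the root $([m],m,1)$ is released.

Each node has its own noise vector $\zeta\sim N(0,\sigma^2I_m)$, where $\sigma\lessapprox\kappa$ is chosen in Lemma D.2. Put

$$E_0=C\sigma\sqrt\Lambda+E_*+\Delta,\qquad E_h=15^hE_0 .$$

**Algorithm 1: Build$(B,N,p)$.** Put $q=p/P$.

*If $qN<H^2$, the node is a leaf.* Draw a rate-$q$ sample of $B$, and abort the whole run if it has more than $H^3$ points. Otherwise set $f(u)=u$ and return $v=x(X)+\zeta$.

*Otherwise,* let $h$ be the height of the node and put $E=E_{h-1}$.

1. Let $y^{\rm L}=\mathrm{Build}(B,N,p/P)$.
2. Run phase one of Lemma C.3 to obtain $f$. Put $v=f(X)+\zeta$.
3. Run phase two with $\tilde z=y^{\rm L}-v$ and tolerance $2E$. Put $\hat x=t+v$.
4. Let $B'=\{i\in B:|\hat x_i-y_i^{\rm L}|>10E\}$ and $y^{\rm R}=\mathrm{Build}(B',N/P,p)$.
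5. Return $y$, where $y_i$ is $\hat x_i$ clipped to $[y_i^{\rm R}-14E,\ y_i^{\rm R}+14E]$.

Both children divide $pN$ by $P$. The tree is therefore complete, with height at most $\log_Pm\le\log_2P$ and at most $2P$ nodes. Let $\mathcal G$ be the event that every noise entry is at most $C\sigma\sqrt\Lambda$ in absolute value. Its complement has negligible probability.

**Lemma D.1 (Utility guarantee).** On $\mathcal G$, every vector returned at height $h$ is within $E_h$ of $x(X)$ on all $m$ rows. The run aborts with probability at most $1/2$.

*Proof.* The first claim holds at the leaves, and step 5 preserves it.

For the second, condition on noise satisfying $\mathcal G$, and consider an internal node with $|B|\le N$. We have $\|\tilde z-z\|_\infty\le2E$. If $|t_i-z_i|\le8E$, then $|\hat x_i-x_i(X)|\le9E$, so $i\notin B'$. By Lemma C.3(b) and Markov's inequality, $|B'|>N/P$ has probability $O(P\Lambda^3/H)$. A leaf with $|B|\le N$ aborts with probability at most $1/H$. A union bound over the nodes proves the claim when $C_0$ is large. ∎

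**Lemma D.2 (Privacy guarantee).** Let $R'=O(\Lambda)$. For a suitable $\sigma\lessapprox\kappa$, one run is $(\epsilon/R',\delta/R')$-private.

*Proof.* Fix neighbors $X^0$ and $X^1$ that differ by a record $u^*$, and put $x^0=x(X^0)$. The algorithm uses its input only through the noisy vectors $v$. We describe a simulator that knows $x^0$ and $u^*$, and reads entries of these vectors only when needed. It remembers entries already read.

To sample a node's set $B$, the simulator draws a *raw* sample of $[m]$ and tests its points for membership. It uses two routines.

- **Member$(\nu,i)$.** At the root, return true. At a left child, return the parent's answer. At a right child, first test membership at the parent. If that succeeds, read the parent's $v_i$, call Value at the left sibling, and apply the test in step 4.
- **Value$(\nu,i)$.** Read $v_i$ at $\nu$, and return it if $\nu$ is a leaf. Otherwise compute $\hat x_i$. If $|\hat x_i-x_i^0|\le12E$, return $\hat x_i$. If not, call Value at the right child and apply step 5.

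In phase two, the simulator obtains $\tilde z_i$ on $F_4$ by reading $v_i$ and calling Value at the left child. At the end it calls Value at the root for every row.

*The simulation is exact on $\mathcal G$, for either input.* We have $\|x(X)-x^0\|_\infty\le\Delta\le E$. If $|\hat x_i-x_i^0|\le12E$, then $|\hat x_i-y_i^{\rm R}|\le14E$ by Lemma D.1, so step 5 does return $\hat x_i$. Otherwise $|\hat x_i-y_i^{\rm L}|>10E$, so $i\in B$ implies $i\in B'$. By induction, both routines are correct, and a node's vector is read only on that node's set $B$.

*Few entries are read.* A node of rate $p$ draws raw samples of rate at most $p/P$. Processing them reads vectors at that node and its ancestors, and calls Value at their left children. Value then descends only to right children, which have the same rate as their parent. All these nodes have rate at least $p/P$, and their maps $f$ are already fixed when the sample is drawn. The final calls reach only nodes of rate $1$.

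Thus each entry read at a node $\nu$ lies in $B_\nu$ and in a raw sample of rate at most $p_\nu$ drawn after $f^\nu$ was fixed. The only exception is the final calls, which require $p_\nu=1$.

By Lemma C.3(a), or by the abort test at a leaf, except with negligible probability every node that is read satisfies

$$p_\nu\sum_{i\in B_\nu}f_i^\nu(u^*)^2\lessapprox G^2 .$$

Each summand is $\lessapprox G^2$. There are $O(P\Lambda^2)$ raw samples, and later ones are independent of $B_\nu$ and $f^\nu$. A Chernoff bound and a sum over the nodes give a number $\Gamma_0\lessapprox G$, independent of $\sigma$, such that for either input,

$$\sum_{(\nu,i)\text{ read}}f_i^\nu(u^*)^2\le\Gamma_0^2$$

except with negligible probability.

*Conclusion.* Make the simulator halt before any read that would violate this inequality. Each new read carries fresh $N(0,\sigma^2)$ noise, and its means under the two inputs differ by $|f_i^\nu(u^*)|$. Take

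$$\sigma=C\Gamma_0R'\sqrt\Lambda/\epsilon\lessapprox\kappa .$$

By Lemma A.4, the outputs of the halted simulator on the two inputs are $(\epsilon/R',\delta/(2R'))$-indistinguishable. For either input, its output agrees with the real one except with negligible probability. This proves the lemma. ∎

*Proof of Theorem 4.1(2).* Perform $R'=\lceil\log_2(2n)\rceil$ independent runs. Release the first result that is not an abort, clipped to $[-n\Delta,n\Delta]^m$. Release $0$ if all runs abort. By Lemma D.2 and composition, this mechanism is $(\epsilon,\delta)$-private.

By Lemma D.1, except with probability $1/n$, its error is at most $15^{\log_2P}E_0\le P^4E_0\lessapprox\kappa$. The exceptional event adds at most $2\Delta\le2\kappa$ to the expected error. Since $H^{O(1)}=2^{O(\sqrt{\log m})}\log^{O(1)}(2n/\delta)$, the theorem follows. ∎
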